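# Gradient Tracking Can Select the Wrong Mode: Low-Temperature Mode Weights in Decentralized Langevin Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking makes the fixed points of a decentralized algorithm independent of how the data are divided among the agents. This paper asks whether it does the same for the probabilities that a sampler assigns to the modes of a posterior. We consider a posterior proportional to $e^{-NF}$, where $F$ is a dissipative average of smooth local energies with bounded Hessians and has nondegenerate critical points. We study the gradient tracking decentralized unadjusted Langevin algorithm (GT-DULA) with full gradients and step size $\eta/N$ on a fixed connected graph, letting first $N\to\infty$ and then $\eta\to0$. The stationary log-weights of the modes, divided by $N$, are accurate to $O(\eta^2)$. Without tracking, their error is in general of order $\eta$. For two modes joined by a simple mountain pass, we compute the $\eta^2$ term exactly. It depends on how the agents' Hessians differ along the whole route between the modes. As a result, there are examples with an energy gap of order $\eta^2$ in which the centralized and untracked samplers select the correct mode and GT-DULA selects the wrong one. A second tracker cancels the network's contribution to this term.

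**Keywords:** Decentralized Bayesian learning, gradient tracking, data heterogeneity, Langevin algorithm, large deviations

## 1. Introduction

In decentralized Bayesian learning, agents that cannot pool their data sample from a common posterior by exchanging messages with their neighbors. Their local datasets usually differ, and a good sampler should be insensitive to these differences. For a multimodal posterior, this means both locating the modes and visiting each with the right probability.

The decentralized unadjusted Langevin algorithm (DULA) was analyzed by Parayil et al. (2020) and Gürbüzbalaban et al. (2021). To counter heterogeneity, Bhar et al. (2025) combined it with gradient tracking (Di Lorenzo and Scutari, 2016; Nedić et al., 2017) and obtained GT-DULA. Related corrected samplers have guarantees for strongly log-concave targets (Gürbüzbalaban et al., 2024; Bajwa et al., 2025). Versini et al. (2026) expand the stationary bias of decentralized stochastic gradient descent around a single minimizer.

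These results do not determine the weights of well-separated modes. When the energy grows with the amount of data $N$, the natural step size is of order $1/N$. The KL bound of Bhar et al. (2025) allows nonconvex energies, but it needs a step size that is small relative to the log-Sobolev constant. With several modes, that constant is exponentially small in $N$ (Menz and Schlichting, 2014). Distributed annealing finds global minimizers, but uses vanishing step sizes (Swenson et al., 2019).

We determine the mode weights on the exponential scale for the step size $\eta/N$. Under the assumptions of Section 3.1, with full gradients, and with $N\to\infty$ before $\eta\to0$, our contributions are as follows.

- Tracking improves the accuracy of the normalized log-weights from first to second order in $\eta$ (Theorems 1 and 3).
- Across a simple mountain pass, the second-order term is an explicit integral involving the local Hessians and the graph Laplacian (Theorem 2).
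- This term can reverse the ranking of two modes whose energies differ by order $\eta^2$, in cases where DULA ranks them correctly (Corollary 4).
- With one more tracker, the log-odds across each such pass agree with those of the centralized sampler up to $o(\eta^2)$ (Theorem 5).

The analysis follows the approach of Freidlin and Wentzell (2012), developed in discrete time by Kifer (1990) and for centralized stochastic gradient descent by Azizian et al. (2024). Noise does not enter the tracker directly, so we prove the large deviation estimates that we need. Perturbing a barrier along the unperturbed transition path is an established idea (see Bouchet et al., 2016). Noisy one-dimensional maps were treated by Reimann and Talkner (1991), and we claim no novelty for the single-agent term in our formula. To our knowledge, the network term and its cancellation are new.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 discusses them. The proofs follow the references.

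**Notation.** For stacked vectors $\mathbf w=(w_1,\dots,w_n)$ with $w_i\in\mathbb R^{d_w}$, let $\langle\mathbf w,\mathbf w'\rangle\triangleq\frac1n\sum_i w_i^\top w_i'$, with norm $|\cdot|$. We identify $x\in\mathbb R^{d_w}$ with $(x,\dots,x)$. The average of $\mathbf w$ is $\bar w$, and $\tilde{\mathbf w}\triangleq\mathbf w-\bar w$. The graph Laplacian $\mathcal L$ acts blockwise. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n$ and its pseudoinverse is $\mathcal L^+$.

## 2. Preliminaries

### 2.1 Bayesian inference framework

Agent $i$ holds the energy $E_i=\frac Nn F_i$, and the target is

$$p^*\propto e^{-NF},\qquad F\triangleq\frac1n\sum_{i=1}^nF_i .$$

The functions $F_i$ stay fixed as $N$ grows, so $N$ can be read as a sample size or as an inverse temperature. By Laplace's method, a small neighborhood of a nondegenerate local minimizer $a$ has posterior mass $e^{-N(F(a)-\min F)+o(N)}$.

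### 2.2 Sampling methods

Let $\mathbf g(\mathbf w)\triangleq(\nabla F_i(w_i))_i$, $\mathcal W_\beta\triangleq I-\beta\mathcal L$ and $\mathcal W_\gamma\triangleq I-\gamma\mathcal L$. With gradient step size $\alpha=\eta/N$, the samplers take the form

$$\mathbf w_{k+1}=\mathcal W_\beta\mathbf w_k-\eta\mathbf D_k+\sqrt{2\eta n/N}\,\mathbf v_k, \tag{1}$$

where the entries of the $\mathbf v_k$ are independent standard Gaussians. DULA uses $\mathbf D_k=\mathbf g(\mathbf w_k)$. GT-DULA uses $\mathbf D_k=\mathbf d_k$, where

$$\mathbf d_{k+1}=\mathcal W_\gamma\mathbf d_k+\mathbf g(\mathbf w_{k+1})-\mathbf g(\mathbf w_k),\qquad \mathbf d_0=\mathbf g(\mathbf w_0). \tag{2}$$

This is the full-gradient algorithm of Bhar et al. (2025), with the tracker rescaled by $n/N$. Its state $z=(\mathbf w,\mathbf d)$ stays in the set $\{\bar d=\bar g(\mathbf w)\}$, which we take as the state space. For $n=1$, both methods reduce to the centralized algorithm (ULA).

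## 3. Results

### 3.1 Assumptions and conditions

**Assumption 1.** The graph is undirected and connected.

**Assumption 2.** Each $F_i$ is $C^\infty$, and $\|\nabla^2F_i\|\le L$.

**Assumption 3.** There are $c_0,C_0>0$ with $x^\top\nabla F(x)\ge c_0|x|^2-C_0$, and every critical point of $F$ is nondegenerate.

**Condition 1.** The gains $\beta,\gamma>0$ are fixed and satisfy $\beta\lambda_n\le1$ and $\gamma\lambda_n\le1$.

These are in force throughout. The set $\mathcal C$ of critical points of $F$ is then finite. For small $\eta$, each noiseless algorithm has one fixed point $z_c$ for every $c\in\mathcal C$. For GT-DULA it is $(c,0)$, and for DULA it lies within $O(\eta)$ of $c$.

Let $\mu_N$ be any invariant law of the sampler, and let $B_c$ be the open ball of radius $\eta^3$ around $z_c$. The *weight* of $c$ is $m_c\triangleq\mu_N(B_c)$. The radius does not shrink with $N$.

Limits are always taken in $N$ first. Thus $R=O(\eta^2)$ means that $\limsup_N|R|\le C\eta^2$ for all small $\eta$, and $R=o(\eta^2)$ means that $\eta^{-2}\limsup_N|R|\to0$. Constants may depend on the energies, the graph and the gains.

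### 3.2 Mode weights with tracking

**Theorem 1.** *For all small $\eta$, GT-DULA has an invariant law for every $N$, and $\sum_c m_c\to1$ as $N\to\infty$. For every $c\in\mathcal C$,*

$$\frac1N\log m_c=-\big(F(c)-\min F\big)+O(\eta^2). \tag{3}$$

An *orbit* is a nonconstant solution of $\dot\varphi=-\nabla F(\varphi)$ that descends from one critical point to another. A *pass* between local minimizers $a$ and $b$ is a critical point $s$ of index one such that:

- the two orbits $\varphi_a,\varphi_b$ descending from $s$ end at $a$ and $b$;
- $a$ and $b$ lie in different components of $\{F<F(s)\}$;
- no other critical point has the value $F(s)$.

Define

$$\mathbf h(x)\triangleq\big((\nabla^2F_i(x)-\nabla^2F(x))\nabla F(x)\big)_i,\qquad Q_\kappa(\varphi)\triangleq\int_{-\infty}^{\infty}\Big(\tfrac16|\nabla^2F\,\nabla F|^2+\kappa|\mathcal L^+\mathbf h|^2\Big)(\varphi(t))\,dt .$$

**Theorem 2.** *Suppose that $a$ and $b$ are joined by a pass. Then GT-DULA satisfies*

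$$\frac1N\log\frac{m_a}{m_b}=F(b)-F(a)+\eta^2\big(Q_\kappa(\varphi_b)-Q_\kappa(\varphi_a)\big)+o(\eta^2),\qquad \kappa=\frac1{\beta^2}+\frac1{\beta\gamma}. \tag{4}$$

If the critical values are distinct and the gradient flow is Morse–Smale, every merger of two components of a sublevel set occurs at a pass. The passes then connect all the minimizers, and (4) determines every ratio of mode weights.

### 3.3 Comparison with DULA

DULA is a noisy gradient method for a penalized energy (Yuan et al., 2016). Accordingly, let

$$V(x)\triangleq\min_{\bar y=0}\Big\{\frac1n\sum_iF_i(x+y_i)+\frac\beta{2\eta}\langle\mathbf y,\mathcal L\mathbf y\rangle\Big\}, \tag{5}$$

and let $V_c$ be its critical value near $c$.

**Theorem 3.** *For DULA,*

$$V_c=F(c)-\frac\eta{2\beta}\langle\mathbf g(c),\mathcal L^+\mathbf g(c)\rangle+O(\eta^2). \tag{6}$$

*Theorems 1 and 2 hold for DULA with each $F(c)$ replaced by $V_c$, with $\min F$ replaced by $\min_cV_c$, and with $\kappa=0$.*

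DULA therefore favors, at first order, the modes at which the local gradients disagree. Tracking removes this error but introduces the term $\kappa|\mathcal L^+\mathbf h|^2$, which DULA does not have.

The proofs also allow a common term $\eta^2G$ to be added to every $F_i$, where $G\in C_c^\infty$ is constant near each critical point. The critical values are then those of the perturbed energies, and $Q_\kappa$ is unchanged.

**Corollary 4.** *Fix any graph with $n\ge2$ and any gains as above. There are functions $F_i$ and $G$ on $\mathbb R$ such that the following hold for every small $\eta$.*

1. *The energies $F_i+\eta^2G$ have the same three critical points and coincide near them. Each has a unique global minimizer $a$ and a second local minimizer $b$, higher by a positive multiple of $\eta^2$.*
2. *As $N\to\infty$, the posterior, stationary ULA, and every agent of stationary DULA concentrate at $a$.*
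3. *As $N\to\infty$, every agent of stationary GT-DULA concentrates at $b$.*

### 3.4 Removing the network term

Let a second tracker follow the first, in the spirit of higher-order dynamic consensus (Zhu and Martínez, 2010), and reflect the first tracker about it:

$$\mathbf r_{k+1}=\mathcal W_\gamma\mathbf r_k+\mathbf d_{k+1}-\mathbf d_k,\quad\mathbf r_0=\mathbf d_0,\qquad \mathbf D_k=\mathbf r_k+\frac\gamma\beta(\mathbf r_k-\mathbf d_k). \tag{7}$$

An iteration still uses one local gradient and one communication round, with three vectors in place of two. The state space is $\{\bar r=\bar d=\bar g(\mathbf w)\}$, and $z_c=(c,0,0)$.

**Theorem 5.** *Theorems 1 and 2 hold for the algorithm (1), (2), (7), with $\kappa=0$. In particular, across every pass its value of $\frac1N\log(m_a/m_b)$ agrees with that of centralized ULA up to $o(\eta^2)$.*

## 4. Discussion

In one dimension, (4) agrees to order $\eta^2$ with replacing each barrier $\int dF$ by $\int dF/T$, where

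$$T(x)=1+\eta^2\Big(\tfrac16F''(x)^2+\kappa\big|\mathcal L^+(F_i''(x))_i\big|^2\Big).$$

The sampler behaves as if it were hotter wherever the agents disagree about curvature. Heating one slope of a barrier drains the well below it, which is Landauer's (1975) blowtorch effect. This explains why agreement at the modes does not protect GT-DULA.

The two parts of $\kappa$ have separate interpretations. The term $1/\beta^2$ is private noise that reaches the network average through the unequal Hessians. In DULA it is offset by extra friction. Tracking replaces that friction by one of the opposite sign, which contributes $1/(\beta\gamma)$. The reflection (7) restores the balance. The network coefficient can be as large as $\kappa/\lambda_2^2$, which grows like $n^4$ on a ring with fixed gains. The centralized coefficient is $1/6$.

The results concern stationary laws on the exponential scale. They give no prefactors or mixing times, are not uniform in the graph, and do not cover mini-batches.

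## 5. Conclusion

For smooth multimodal posteriors at low temperature, full-gradient tracking locates the modes exactly and gives their normalized log-weights an error of second order in the scaled step size. That error depends on heterogeneity far from the modes, and it can make tracking worse than no tracking when two modes are nearly tied. One additional tracker removes the network's share of it across every pass.

## Proofs of Theorems

### A common form of the dynamics

Throughout, $\eta$ is small, and $C$ denotes constants independent of $\eta$, $N$ and path lengths. Write the noise in (1) as $\eta\mathbf u_k$, so that $\mathbf u_k$ has density proportional to $e^{-N\eta|\mathbf u|^2/4}$.

A *path* is a solution $z_0,\dots,z_K$ with arbitrary controls $\mathbf u_k$. For sequences, put $\zeta^+_k\triangleq\zeta_{k+1}$ and $(\zeta,\zeta')\triangleq\eta\sum_{k<K}\langle\zeta_k,\zeta_k'\rangle$, with norm $\|\cdot\|$. For the sequences $\mathbf y$ and $\tau$ below, the norm also includes $k=K$. The *action* of a path is $\mathcal S\triangleq\frac14\|\mathbf u\|^2$.

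For each algorithm we will choose coordinates $(x,\mathbf y,\tau)$, bi-Lipschitz uniformly in $\eta$. Here $x=\bar w$, $\bar y=0$, and $\tau$ collects the disagreements of the trackers. In these coordinates,

$$x_{k+1}=x_k-\eta(\nabla V(x_k)+\varepsilon_k)+\eta\bar u_k,\qquad \mathbf y_{k+1}=\mathcal W_\beta\mathbf y_k-\eta\mathbf e_k+\eta\tilde{\mathbf u}_k, \tag{8}$$

and the fixed points are the states $(x,0,0)$ with $\nabla V(x)=0$. Set

$$\xi_k\triangleq\frac{x_{k+1}-x_k}\eta,\qquad f_k\triangleq\nabla V(x_k),\qquad \rho\triangleq\xi-f^+,\qquad\iota\triangleq\sqrt\eta\,(|\mathbf y_0|+|\tau_0|),$$

$$\mathbf h_k\triangleq\big((\nabla^2F_i(x_k)-\nabla^2F(x_k))f_k\big)_i,\qquad\mathbf p_k\triangleq(\beta\mathcal L)^+\mathbf h_k .$$

A family of paths indexed by $\eta$ is *bounded* if each starts in some $B_j$ and $\mathcal S=O(1)$. It is *climbing* if also $\|\rho\|+\|\tilde{\mathbf u}\|=O(\eta)$. We will verify three properties.

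- **(P1)** $V$ is smooth in $(\eta,x)$ and equals $F$ at $\eta=0$. Its gradient is $2L$-Lipschitz, and $|\nabla V-\nabla F|\le C\eta(1+|x|)$.
- **(P2)** $|\varepsilon_k|\le C|\mathbf y_k|$ and $\|\mathbf e\|+\|\tau\|\le C(\iota+\eta\|\xi\|+\|\mathbf y\|)$. If $x_k$ is bounded and $|\mathbf y_k|\le\eta$, then $\varepsilon_k=\frac1n\sum_i\nabla^2F_i(x_k)y_{i,k}+O(\eta|\mathbf y_k|)$.
- **(P3)** On climbing paths, $(\mathbf p,\mathbf e)=\eta(\kappa-\beta^{-2})\|\mathcal L^+\mathbf h\|^2+O(\eta^{3/2})$.

By (P1), Assumption 3 and the implicit function theorem, $V$ is coercive uniformly in $\eta$, and its critical points are $c_\eta=c+O(\eta)$ for $c\in\mathcal C$, smooth in $\eta$. Put $V_c\triangleq V(c_\eta)$.

Let $\theta(x)\triangleq x+\sum_c\vartheta(x-c)(c_\eta-c)$, where $\vartheta$ is a fixed bump function with small support that equals one near zero. This diffeomorphism sends $c$ to $c_\eta$, and we write $x^\flat\triangleq\theta^{-1}(x)$. It differs from the identity only for DULA. The field $\nabla V\circ\theta$ is smooth in $(\eta,x)$ and vanishes on $\mathcal C$. Nondegeneracy therefore gives, on bounded sets,

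$$\nabla V(\theta(x))=\nabla F(x)+\eta R_1(x)+O(\eta^2|\nabla F(x)|),\qquad|R_1|\le C|\nabla F|. \tag{9}$$

Finally, $\omega(x)\in\mathcal C$ denotes the limit of the gradient flow of $F$ started at $x$.

### Proof of Theorem 1

For GT-DULA take $V=F$ (or $F+\eta^2G$), $\mathbf y=\tilde{\mathbf w}$, $\mathbf e=\tau=\tilde{\mathbf d}$ and $\varepsilon=\bar g(\mathbf w)-\nabla V(x)$. Then (8) and (P1) hold, and Taylor's theorem gives the claims about $\varepsilon$. On mean-zero vectors, $\mathcal W_\gamma$ has norm $1-\gamma\lambda_2<1$. The input to (2) has size at most $C(\eta|\xi_k|+|\mathbf y_k|+|\mathbf y_{k+1}|)$. Young's convolution inequality completes (P2).

The rest of the proof uses only (P1) and (P2). Lemma 6 gives the existence of invariant laws and $\sum_cm_c\to1$. Put $\Lambda_c\triangleq N^{-1}\log m_c+V_c$.

We first recall a standard fact about Morse functions. If $x^{(l)}\to x$ and $\omega(x^{(l)})=c\ne\omega(x)$, then a finite chain of orbits descends from $\omega(x)$ to $c$. Indeed, the trajectories come arbitrarily close to $\omega(x)$ and then leave a small ball around it. A limit of their exit points lies on an orbit descending from $\omega(x)$. Repeating the argument with these exit points terminates, because $F$ decreases and $\mathcal C$ is finite.

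Partition $\mathcal C$ into nonempty sets $A$ and $A'$. Any continuous curve from $A$ to $A'$ contains a point $x^*$ that is a limit of points whose flow limits lie on the opposite side from $\omega(x^*)$. By the fact above, some chain descending from $\omega(x^*)$ contains an orbit joining the two sides.

Let $\ell$ be the least value of $V_c$ over the upper endpoints $c$ of orbits joining the two sides. By (9), $V\circ\theta$ decreases along orbits. Hence every curve from $A$ to $A'$ contains a point with $V_{\omega(x^*)}\ge\ell$.

Let $i\in A$ be an endpoint of an orbit attaining $\ell$. By Lemmas 8 and 9(a), we may apply Lemma 10 with

$$S^+=\ell-V_i+C\eta^2,\qquad S^-_j=\ell-V_j-C\eta^2\quad(j\in A').$$

For large $N$ this gives $\min_A\Lambda\le\max_{A'}\Lambda+3C\eta^2$, simultaneously for the finitely many partitions. Taking $A$ to consist of the largest values of $\Lambda$ shows that consecutive values differ by at most $3C\eta^2$. Thus

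$$\Lambda_c-\Lambda_{c'}=O(\eta^2)\qquad\text{for all }c,c'\in\mathcal C. \tag{10}$$

Since $\max_cN^{-1}\log m_c\to0$, we obtain $\Lambda_c=\min_jV_j+O(\eta^2)$, which is (3). ∎

### Proof of Theorem 2

We first verify (P3). From (2),

$$\gamma\mathcal L\tilde{\mathbf d}=\tilde{\mathbf g}(\mathbf w^+)-\tilde{\mathbf g}(\mathbf w)-(\tilde{\mathbf d}^+-\tilde{\mathbf d}).$$

On a climbing path, Taylor's theorem and (15) give $\|\tilde{\mathbf g}(\mathbf w^+)-\tilde{\mathbf g}(\mathbf w)-\eta\mathbf h\|=O(\eta^2)$. Pairing with $(\gamma\mathcal L)^+\mathbf p$ and using (16) yields

$$(\mathbf p,\tilde{\mathbf d})=\frac\eta{\beta\gamma}\|\mathcal L^+\mathbf h\|^2+O(\eta^{3/2}). \tag{11}$$

This is (P3) with the stated $\kappa$. The rest of the proof uses only (P1)–(P3).

Let $A$ consist of the critical points in the component of $\{F<F(s)\}$ containing $a$, and let $A'\triangleq\mathcal C\setminus(A\cup\{s\})$. Climbing from $a$ to $s$ and then descending to $b$, Lemma 8 gives

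$$S^+=V_s-V_a-\eta^2Q_\kappa(\varphi_a)+o(\eta^2).$$

By Lemma 9(b), for any fixed $M$ and all small $\eta$ we may take

$$S_b^-=V_s-V_b-\eta^2Q_\kappa(\varphi_b)-o(\eta^2),\qquad S_j^-=V_s-V_j+M\eta^2\quad(j\in A'\setminus\{b\}).$$

When $F(j)>F(s)$, the latter number is negative and the required bound is trivial. Lemma 10 now gives

$$\Lambda_a+\eta^2Q_\kappa(\varphi_a)\le\max\Big\{\Lambda_b+\eta^2Q_\kappa(\varphi_b),\ \max_j\Lambda_j-M\eta^2\Big\}+o(\eta^2).$$

By (10), the first entry attains the maximum when $M$ is large. Exchanging $a$ and $b$ gives the reverse inequality, and (4) follows. ∎

### Proof of Theorem 3

For small $\eta$ the problem (5) is strongly convex. Its minimizer is $\eta\mathbf Y(x)$, where

$$\mathbf Y(x)=-(\beta\mathcal L)^+\mathbf g(x+\eta\mathbf Y(x)).$$

This equation is a contraction. Hence $\mathbf Y$ is smooth in $(\eta,x)$, including at $\eta=0$, and Lipschitz in $x$ uniformly in $\eta$. The envelope theorem gives $\nabla V(x)=\bar g(x+\eta\mathbf Y(x))$, and (P1) follows. Substituting $\mathbf Y=-(\beta\mathcal L)^+\mathbf g(x)+O(\eta)$ in (5), and using $V_c=V(c)+O(\eta^2)$, proves (6).

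Take $\mathbf y=\tilde{\mathbf w}-\eta\mathbf Y(x)$, with no variable $\tau$. Then (8) holds with $\varepsilon=\bar g(\mathbf w)-\nabla V(x)$ and

$$\mathbf e_k=\tilde{\mathbf g}(\mathbf w_k)-\tilde{\mathbf g}(\mathbf w_k-\mathbf y_k)+\mathbf Y(x_{k+1})-\mathbf Y(x_k). \tag{12}$$

Thus $|\mathbf e_k|\le C(|\mathbf y_k|+\eta|\xi_k|)$, and Taylor's theorem for $\varepsilon$ completes (P2). On a climbing path, (12) and (15) give $\|\mathbf e+\eta\mathbf p\|=O(\eta^2)$. Therefore $(\mathbf p,\mathbf e)=-\eta\beta^{-2}\|\mathcal L^+\mathbf h\|^2+O(\eta^2)$, which is (P3) with $\kappa=0$. The two preceding proofs now apply. ∎

### Proof of Corollary 4

Let $F(x)=x^2/2-\log\cosh2x$. This even function has two minimizers $a<0<b$, joined by a pass at $0$, and no other critical points. Let $\sigma$ be an eigenvector of $\mathcal L$ for $\lambda_2$ with $|\sigma|=1$. Choose a nonzero $\chi\in C_c^\infty((a,0))$ with $|\sigma_i\chi'|\le|F'|/2$ for all $i$, and set $F_i=F+\sigma_i\chi$.

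By symmetry, $Q_0(\varphi_a)=Q_0(\varphi_b)$. For the value of $\kappa$ in (4),

$$\Delta\triangleq Q_\kappa(\varphi_a)-Q_\kappa(\varphi_b)=\frac\kappa{\lambda_2^2}\int_a^0\chi''(x)^2|F'(x)|\,dx>0 .$$

Choose $G$ equal to $0$ near $a$ and $0$, and equal to $\Delta/2$ near $b$. The first claim then holds for small $\eta$.

All local gradients vanish at $a$ and $b$, so $V_b-V_a=\eta^2\Delta/2$ for each algorithm. By Theorems 2 and 3, $N^{-1}\log(m_a/m_b)$ equals $\eta^2\Delta/2+o(\eta^2)$ for ULA and DULA. For GT-DULA it equals $-\eta^2\Delta/2+o(\eta^2)$. The weight of the pass vanishes by Theorems 1 and 3, and Lemma 6 gives concentration at the remaining fixed point. ∎

### Proof of Theorem 5

Choose $V$, $\mathbf y$ and $\varepsilon$ as for GT-DULA, with $\tau=(\tilde{\mathbf d},\tilde{\mathbf r})$ and $\mathbf e=(1+\gamma/\beta)\tilde{\mathbf r}-(\gamma/\beta)\tilde{\mathbf d}$. Young's inequality applied to (7) gives $\|\tilde{\mathbf r}\|\le C(\iota+\|\tilde{\mathbf d}\|)$, so (P1) and (P2) hold as before.

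Equation (11) is unchanged. Moreover, $\gamma\mathcal L\tilde{\mathbf r}=(\tilde{\mathbf d}^+-\tilde{\mathbf d})-(\tilde{\mathbf r}^+-\tilde{\mathbf r})$, so (15) and (16) give $(\mathbf p,\tilde{\mathbf r})=O(\eta^{3/2})$ on climbing paths. Hence

$$(\mathbf p,\mathbf e)=-\eta\beta^{-2}\|\mathcal L^+\mathbf h\|^2+O(\eta^{3/2}),$$

which is (P3) with $\kappa=0$. ∎

## Useful Lemmas

The lemmas assume (P1) and (P2). Statements involving $\kappa$ also assume (P3).

**Lemma 6.** *Every path satisfies*

$$\|\mathbf y\|\le C(\iota+\eta\|\tilde{\mathbf u}\|+\eta^2\|\xi\|),\qquad\|\tau\|\le C(\iota+\eta\|\tilde{\mathbf u}\|+\eta\|\xi\|), \tag{13}$$

$$V(x_K)+\tfrac14\|\xi\|^2+\tfrac14\|f\|^2\le V(x_0)+C(\iota^2+\|\mathbf u\|^2). \tag{14}$$

*Invariant laws exist, and they concentrate on the fixed points as $N\to\infty$. On bounded paths, $x_k$, $\|\xi\|$ and $\|f\|$ are bounded. On climbing paths, $\xi_k$ is bounded and*

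$$\|\xi-f\|+\|\tau\|=O(\eta),\qquad\|\mathbf y\|=O(\eta^2), \tag{15}$$

$$|(P\mathbf p,\zeta^+-\zeta)|\le C\sqrt\eta\,\|\zeta\|, \tag{16}$$

*where $P$ is a fixed matrix and $\zeta$ is $\mathbf y$ or a component of $\tau$.*

*Proof.* Young's inequality in (8) gives $\|\mathbf y\|\le C(\iota+\eta\|\mathbf e\|+\eta\|\tilde{\mathbf u}\|)$. Together with (P2), this yields (13). Since $\xi+f=\bar u-\varepsilon$,

$$V(x_{k+1})-V(x_k)\le\frac\eta2\big(|\bar u_k-\varepsilon_k|^2-|\xi_k|^2-|f_k|^2\big)+L\eta^2|\xi_k|^2 .$$

Summing and using (13) proves (14).

The function $\Gamma\triangleq|\nabla V(x)|^2+|\mathbf y|^2+|\tau|^2$ has compact sublevel sets and vanishes only at the fixed points. By (13) and (14),

$$\eta\sum_{k<K}\Gamma(z_k)\le C\big(V(x_0)-\min V+\iota^2+\|\mathbf u\|^2\big). \tag{17}$$

For the random chain from any starting point, this gives $\limsup_K K^{-1}\sum_{k<K}\mathbb E\,\Gamma(z_k)\le C/(\eta N)$. The chain is Feller, so the Krylov–Bogolyubov argument produces an invariant law. Applying the same bound to truncations of $\Gamma$ shows that $\int\Gamma\,d\mu_N\le C/(\eta N)$ for every invariant law.

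On a bounded path, $\iota=O(\eta^{7/2})$, and (14) applies to every initial segment. On a climbing path, $|\rho_k|\le\eta^{-1/2}\|\rho\|$ bounds $\xi_k$. Equation (15) follows from (13) and $\|f^+-f\|\le2L\eta\|\xi\|$. Finally, summation by parts gives (16), because $\mathbf p_k$ is bounded, $\|\mathbf p^+-\mathbf p\|=O(\eta)$, and $\eta|\zeta_k|\le\sqrt\eta\|\zeta\|$. ∎

**Lemma 7.** *For a bounded path starting in $B_j$, put $H\triangleq V(x_K)-\frac\eta4|f_K|^2-V_j$. Then*

$$\big|\mathcal S-H-\tfrac14\|\rho\|^2-\tfrac14\|\tilde{\mathbf u}\|^2\big|\le C\eta(\eta+\|\rho\|+\|\tilde{\mathbf u}\|). \tag{18}$$

*For a climbing path,*

$$\mathcal S=H+\tfrac14\|\rho\|^2+\tfrac14\|\tilde{\mathbf u}+2\eta\mathbf p\|^2-\eta^3\sum_{k<K}q(x_k^\flat)+O(\eta^{5/2}), \tag{19}$$

*where $q\triangleq\kappa|\mathcal L^+\mathbf h|^2-\frac1{12}\nabla^3F[\nabla F,\nabla F,\nabla F]$. Every orbit satisfies $\int q(\varphi)\,dt=Q_\kappa(\varphi)$.*

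*Proof.* We use $\bar u=\xi+f+\varepsilon$ and the identity

$$|\xi+f|^2=|\rho|^2+2\xi^\top(f+f^+)+|f|^2-|f^+|^2 .$$

Since $x_0=j_\eta+O(\eta^3)$, summation gives

$$\mathcal S=H+\tfrac14\|\rho\|^2+\tfrac14\|\tilde{\mathbf u}\|^2+\mathcal T+\tfrac12(\xi+f,\varepsilon)+\tfrac14\|\varepsilon\|^2+O(\eta^6). \tag{20}$$

Here $\mathcal T$ is the accumulated error of the trapezoidal rule:

$$\mathcal T\triangleq\sum_k\Big(\tfrac\eta2\xi_k^\top(f_k+f_{k+1})-V(x_{k+1})+V(x_k)\Big)=\sum_k\Big(\tfrac{\eta^3}{12}\nabla^3V(x_k)[\xi_k,\xi_k,\xi_k]+O(\eta^4|\xi_k|^4)\Big).$$

We have $|\mathcal T|\le C\eta^2\|\xi\|^2\max_k|\xi_k|\le C\eta^2(1+\eta^{-1/2}\|\rho\|)$. By (13), $\|\varepsilon\|\le C\eta(\eta+\|\tilde{\mathbf u}\|)$. This proves (18).

On a climbing path, (15) and (P2) give

$$\mathcal T=\frac{\eta^3}{12}\sum_k\nabla^3F(x_k)[f_k,f_k,f_k]+O(\eta^3),\qquad\tfrac12(\xi+f,\varepsilon)=(\mathbf h,\mathbf y)+O(\eta^3).$$

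By (8), $\beta\mathcal L\mathbf y=\eta\tilde{\mathbf u}-\eta\mathbf e-(\mathbf y^+-\mathbf y)$. Pairing with $\mathbf p$ and applying (16) and (P3), we get

$$(\mathbf h,\mathbf y)=\eta(\mathbf p,\tilde{\mathbf u})+\eta^2\|\mathbf p\|^2-\eta^2\kappa\|\mathcal L^+\mathbf h\|^2+O(\eta^{5/2}).$$

Completing the square in (20) and using (9) yields (19).

Along an orbit,

$$\frac d{dt}\nabla^2F[\nabla F,\nabla F]=-\nabla^3F[\nabla F,\nabla F,\nabla F]-2|\nabla^2F\,\nabla F|^2 .$$

The left side integrates to zero, which proves the last claim. ∎

**Lemma 8.** *Let $\varphi$ be an orbit from $c$ down to $c'$.*

- *From every state in $B_c$, there is a path of action $O(\eta^2)$ ending within $\eta^3/2$ of $z_{c'}$.*
- *From every state in $B_{c'}$, there is a path of action at most $V_c-V_{c'}+O(\eta^2)$ ending within $\eta^3/2$ of $z_c$.*

*If $c'$ is a local minimizer, these bounds improve to $o(\eta^2)$ and $V_c-V_{c'}-\eta^2Q_\kappa(\varphi)+o(\eta^2)$. For fixed $\eta$, the lengths of the paths are bounded.*

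*Proof.* By nondegeneracy, $\varphi$ converges exponentially at both ends. For $\psi\in C_c^\infty(\mathbb R;\mathbb R^{d_w})$, put $X\triangleq\theta(\varphi+\eta\psi)$. Taylor's theorem and (9) give, for some $c_1>0$,

$$\frac{X(t+\eta)-X(t)}\eta+\nabla V(X(t))=\eta\big(\dot\psi+\nabla^2F(\varphi)\psi+R_0\big)(t)+O(\eta^2e^{-c_1|t|}). \tag{21}$$

The function $R_0$ is smooth, decays exponentially, and does not depend on $\psi$ or $\eta$. Let $\delta$ be the $L^2$ norm of $\dot\psi+\nabla^2F(\varphi)\psi+R_0$.

If $c'$ is a minimizer, $\delta$ can be made arbitrarily small. Indeed, any $\nu\in L^2$ orthogonal to all functions $\dot\psi+\nabla^2F(\varphi)\psi$ solves $\dot\nu=\nabla^2F(\varphi)\nu$. Since $\nabla^2F(c')\succ0$, the norm $|\nu|$ is eventually nondecreasing, so $\nu=0$. If $c'$ is not a minimizer, take $\psi=0$.

The controls $\bar u_k$ let us prescribe $x_k$ for $k\ge1$. Choose $K_0$ so large that $X(t)$ is within $\eta^3$ of its limits for $|t|\ge(K_0-1)\eta$.

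For the descent, take $x_k=X((k-K_0)\eta)$ and $\tilde{\mathbf u}=0$. The first step contributes $O(\eta^{5/2})$ to $\|\xi+f\|$, so (21) gives $\|\xi+f\|\le\delta\eta+o(\eta)$. Also $\|\varepsilon\|=O(\eta^2)$ by (13). Hence $\mathcal S\le\delta^2\eta^2/4+o(\eta^2)$.

For the ascent, take $x_k=X((K_0-k)\eta)$ and $\tilde{\mathbf u}=-2\eta\mathbf p$. Now (21) gives $\|\rho\|\le\delta\eta+o(\eta)$, and (13) shows that the action is bounded. The path is therefore climbing.

In both cases $x_k$ converges, and (13) bounds $\sum_k(|\mathbf y_k|^2+|\tau_k|^2)$ independently of the horizon and the starting state. The path thus comes within $\eta^3/2$ of its target in a bounded number of steps, and we stop it there. For the ascent, (18) gives the coarse bound. Equation (19) and convergence of Riemann sums give

$$\mathcal S\le V_c-V_{c'}-\eta^2Q_\kappa(\varphi)+\delta^2\eta^2/4+o(\eta^2).$$

Letting $\delta\to0$ when $c'$ is a minimizer completes the proof. ∎

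**Lemma 9.** *Consider paths from $B_j$ to $B_c$.*

*(a) If the polygon through $j,x_0^\flat,\dots,x_K^\flat,c$ contains a point $x^*$ with $V_{\omega(x^*)}\ge\ell$, then $\mathcal S\ge\ell-V_j-C\eta^2$.*

*(b) Let $s$ be a pass between $a$ and $b$. Suppose that $F(j)<F(s)$ and that $c$ lies outside the component $\Omega$ of $\{F<F(s)\}$ containing $j$. Then*

$$\liminf_{\eta\to0}\ \eta^{-2}\big(\inf\mathcal S-V_s+V_j\big)$$

*is at least $-Q_\kappa(\varphi_j)$ if $j\in\{a,b\}$, and is $+\infty$ otherwise.*

*Proof.* (a) We may assume that $\mathcal S\le\max_{\mathcal C}F-\min F+1$, so the path is bounded. Truncate it at the index $m$ that ends the segment containing $x^*$, taking $m=K$ on the last segment. All norms below refer to the truncated path. With $x^\circ\triangleq\theta(x^*)$,

$$|x^\circ-x_m|^2\le C(\eta^2|f_m|^2+\eta\|\rho\|^2+\eta^6).$$

By (9), the function $V\circ\theta-|\nabla F|^2/(4L)$ is nonincreasing along the gradient flow of $F$ on bounded sets. Hence $V(x^\circ)\ge\ell+|\nabla V(x^\circ)|^2/(5L)$. Since $\nabla V$ is Lipschitz,

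$$V(x_m)\ge\ell+\frac{|f_m|^2}{20L}-C|x^\circ-x_m|^2 .$$

It follows that

$$H\ge\ell-V_j-C\eta\|\rho\|^2-C\eta^6. \tag{22}$$

Substituting in (18) and absorbing the linear terms gives

$$\mathcal S\ge\ell-V_j+\tfrac18\big(\|\rho\|^2+\|\tilde{\mathbf u}\|^2\big)-C\eta^2. \tag{23}$$

(b) The set $\mathcal U\triangleq\{x:\omega(x)\in\Omega\}$ is open and invariant under the flow. It contains $j$ but not $c$, so the polygon meets $\partial\mathcal U$ at some point $x^*$. Each component of $\{F<F(s)\}$ lies inside $\mathcal U$ or is disjoint from it. Thus $F\ge F(s)$ on the invariant set $\partial\mathcal U$, with equality only at $s$. Part (a) therefore applies with $\ell=V_s$.

Take any sequence $\eta\to0$ and paths with $\mathcal S\le V_s-V_j+O(\eta^2)$. It suffices to show that $j\in\{a,b\}$ and that the claimed bound holds along a subsequence.

By (23), the truncated paths are climbing. By (18), $F(x^*)\le F(s)+o(1)$. Hence $x^*\to s$ and $x_m^\flat\to s$. Let $X$ interpolate $x_m^\flat,\dots,x_0^\flat$ linearly, in this reversed order, with time step $\eta$. By (9) and (15), $\|\dot X+\nabla F(X)\|_{L^2}\to0$, while $\|\nabla F(X)\|_{L^2}$ is bounded. So, uniformly in $t_1<t_2$,

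$$\int_{t_1}^{t_2}|\nabla F(X)|^2dt=F(X(t_1))-F(X(t_2))+o(1). \tag{24}$$

Choose $\ell'<F(s)$ with no critical values in $[\ell',F(s))$. Shift time so that $F(X)$ first equals $\ell'$ at time $0$. Along a subsequence $X(0)$ converges, and Grönwall's inequality shows that $X$ converges locally uniformly to a nonconstant flow line $\varphi$. The time intervals exhaust $\mathbb R$, because the endpoints of $X$ converge to critical points.

By (24), $F(\varphi)\le F(s)$, so $\varphi(-\infty)=s$. Thus $\varphi$ is $\varphi_a$ or $\varphi_b$, up to a time shift. Once $X$ is near the minimizer $\varphi(+\infty)$, (24) prevents it from leaving a small neighborhood of that point. Hence $j=\varphi(+\infty)\in\{a,b\}$.

Equation (24) also makes $\limsup\int_{|t|>R}|\nabla F(X)|^2dt$ arbitrarily small for large $R$. Since $|q|\le C|\nabla F|^2$ on bounded sets, we conclude that $\eta\sum_{k<m}q(x_k^\flat)\to Q_\kappa(\varphi_j)$. Equations (19) and (22) give the claimed bound. ∎

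**Lemma 10.** *Fix $\eta$, disjoint nonempty sets $A,A'\subset\mathcal C$, and $i\in A$. Suppose that:*

1. *from every state in $B_i$, a path of length at most $T$ and action at most $S^+$ ends within $\eta^3/2$ of some $z_j$ with $j\in A'$;*
2. *for each $j\in A'$, every path from $B_j$ to a ball $B_c$ with $c\notin A'$ has action at least $S_j^-$.*

*Then, as $N\to\infty$,*

$$m_ie^{-NS^+}\le e^{o(N)}\sum_{j\in A'}m_je^{-NS_j^-}.$$

*Proof.* Let $B_A$ and $B_{A'}$ be the corresponding unions of balls, and run the chain in stationarity. Call $k$ a crossing from $A$ to $A'$ if $z_k\in B_A$ and the next visit to $B_A\cup B_{A'}$ is to $B_{A'}$. Define crossings in the other direction likewise. The two kinds alternate, so by stationarity they have the same probability $\varpi$ at each time.

The update is globally Lipschitz. Hence all controls in a ball of fixed radius around the control in the first hypothesis lead to $B_{A'}$. By the Gaussian shift formula and Jensen's inequality, this ball has probability at least $e^{-NS^+}$ times that of the centered ball, and the latter tends to one. A passage from $B_i$ to $B_{A'}$ within $T$ steps contains a crossing, so

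$$T\varpi\ge(1-o(1))\,m_ie^{-NS^+}.$$

Now start the chain in $B_j$ with $j\in A'$. The function $\Gamma$ has a positive lower bound outside the balls. By (17), there is a $T'$, independent of $N$, such that a path with action below $S_j^-$ during its first $T'$ steps visits some ball at a time in $\{1,\dots,T'\}$. By the second hypothesis, the first such visit is to $B_{A'}$, so time $0$ is not a crossing.

The action of $T'$ random steps, multiplied by $2N$, is chi-squared with $nd_wT'$ degrees of freedom. It follows that $\varpi\le\sum_{j\in A'}m_je^{-NS_j^-+o(N)}$. Combining the two bounds on $\varpi$ proves the lemma. ∎
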